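# EXPONENTIAL STALLING OF DANTZIG'S RULE UNDER EVERY RESOLUTION OF TIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig proved that the simplex method, entering a variable of most negative reduced cost, can always be made to terminate by choosing suitably among tied rows. We show that for this entering rule even the best choices may require $2^m-1$ consecutive degenerate pivots, on a program with $m$ equations and $n=O(m^4)$ variables. For fixed $m$ they may require $\Omega(n^m)$ pivots, which is the order of the total number of bases. If ties are broken uniformly at random, the expected number of pivots needed to leave a single vertex can be doubly exponential in $m$. The examples have rational data of polynomial length and depend on the scaling of the columns.

# EXPONENTIAL STALLING OF DANTZIG'S RULE UNDER EVERY RESOLUTION OF TIES

Dantzig's inductive argument [1], the lexicographic method [3] and Wolfe's method [4] prevent cycling without changing the entering variable. They only decide among rows tied in the ratio test. Deciding at random also works, with probability one [2, Chapter 6]. We ask whether any such device can keep a sequence of degenerate pivots short.

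Exponential stalling is known for particular tie-breaking rules. One may use the right-hand side of a Klee–Minty program [5] as a perturbation, and there are network examples [6]. Megiddo [10] showed that finding a way out of a degenerate vertex is as hard as linear programming. These results leave open whether a short way out always exists. When the entering variable may also be chosen, it does: Kukharenko and Sanità [7] leave any nonoptimal vertex after at most $n-m-1$ degenerate pivots, and [8, 9] develop this further. We show that with Dantzig's entering rule it need not. We know of no earlier superpolynomial bound on stalling for this rule that covers every resolution of ties.

Consider the totally degenerate problem

$$
\text{minimize } \sum_j c_jx_j \quad\text{subject to}\quad \sum_j a_jx_j=0,\qquad x\ge 0, \tag{1}
$$

with $a_j\in\mathbb R^m$. By a *run* we mean a sequence of simplex pivots in which the entering variable always has the most negative reduced cost. Ties of both kinds may be resolved in any way, with full knowledge of the program. Put

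$$
T(N,m)=\binom N1+\binom N2+\cdots+\binom Nm .
$$

**Theorem 1:** *For all $m,N\ge1$ there is a program (1), with $m$ equations and at most $4m^3N$ variables, and a basis from which every run makes at least $T(N,m)$ pivots before terminating.*

**Theorem 2:** *For all $m,N\ge1$ there is a program with a bounded feasible region, $2m+2$ equations and at most $13m^3N$ variables, and a basis of a nonoptimal vertex, with the following properties. Every run from this basis makes at least $T(N,m)$ pivots before leaving the vertex. If the leaving row is always drawn uniformly from the tied rows, the expected number of these pivots is at least $2^{T(N,m)/m}$.*

*In both theorems the data are rational, of length polynomial in $m$ and $N$.*

Taking $N=m$ gives $T=2^m-1$. For fixed $m$, Theorem 1 matches up to a constant factor the bound $\binom nm$ on runs that repeat no basis. As observed in the lemma of [1], pivots admissible for some right-hand side are admissible for the zero right-hand side. Theorem 1 therefore holds even if the constants are perturbed by finite amounts, and perturbed anew at every iteration, provided the basis stays feasible.

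For random ties in a program with $m$ equations and $B$ bases, termination within $B$ pivots always has probability at least $m^{-B}$. This bounds the expectation by $Bm^B$, and Theorem 2 shows that the second exponential cannot be removed. Morris [11] found random pivoting to be slower than enumeration for certain complementarity problems, with a factorial lower bound. We make no claim about other entering rules, such as steepest edge, or about well-scaled data.

**Proof of Theorem 1:** Regard column $j$ as the inequality $a_j\cdot y\ge r_j$, where $r_j=-c_j$, and write $f_j(y)=a_j\cdot y-r_j$. The *point* of a basis is the $y$ at which its $m$ inequalities are tight. Column $s$ of the canonical form is described by the identity

$$
f_s=\sum_{i\text{ basic}}\bar a_{is}f_i+\bar c_s . \tag{2}
$$

Thus an inequality most violated at the current point enters, and any $i$ with $\bar a_{is}>0$ may leave. An inequality that holds strictly is nonbasic. All our normals $a_j$ will be nonnegative and nonzero. Some $\bar a_{is}$ is then always positive, so a run ends only when every inequality holds.

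Multiplying an inequality by a positive *weight* multiplies its violation and changes no signs in (2). This permits the familiar use of scaling to direct the rule, as in [5]. Divide the weighted inequalities into ordered groups. Choose $D$ so that every nonzero $|\bar c_j|$, at every basis, lies between $1/D$ and $D$, and multiply the $i$-th group by $(2D^2)^{-i}$. The entering inequality is now a most violated member of the first group that has a violated member. We call this *ranking* the groups. By Cramer's rule $D$ has polynomial length.

The program will lift all coordinates of $y$ and then force them into a basis in which every inequality involves one common coordinate, the *hub*. The resolution of ties can influence which coordinate this is. Pushing the hub upward then makes all the others fall, and the work already done on them must be repeated.

*The inequalities that produce a hub.* Put

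$$
Q=20m,\qquad \varepsilon=Q^{-m-3},\qquad \delta_k=2^{-k}\varepsilon^3,\qquad
\sigma(l,w)=\begin{cases}w,&w\ne l,\\-l,&w=l.\end{cases}
$$

For $k=1,\dots,m$ define the following inequalities in variables $u_1,\dots,u_m$:

$$
\begin{aligned}
R(k,l,w):&\quad u_l+\delta_ku_w\ \ge\ k+1+\varepsilon\,\sigma(l,w) &&(l,w\le k),\\
S(k,l,w):&\quad u_k+u_l+\delta_{k-1}u_w\ \ge\ 2k+1+\varepsilon\,(\sigma(l,w)+w) &&(l,w<k).
\end{aligned} \tag{3}
$$

Inequalities differing only in $w$ form a *track*. List a track in order of its values $\sigma_1<\sigma_2<\cdots$ of $\sigma(l,w)$. Its right sides $L_1<L_2<\cdots$ then increase by at least $\varepsilon$ at a time, and by at most $2m\varepsilon$ in all. Define

$$
\tau_i=k+\varepsilon(\sigma_i+\tfrac12),\qquad \omega_1=1,\qquad
\omega_{i+1}(L_{i+1}-\tau_i)=\omega_i(L_i-\tau_i).
$$

The $i$-th member receives weight $\beta Q^{m-k}\omega_i$, where

$$
\beta=4\ \text{ for } R(k,l,\cdot),\ l<k;\qquad
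\beta=3\ \text{ for } S(k,l,\cdot);\qquad
\beta=2\ \text{ for } R(k,k,\cdot).
$$

Since $1\le L_{i+1}-\tau_i\le3m$, we have $1-2m\varepsilon\le\omega_i\le1$ and $\omega_i-\omega_{i+1}\ge\varepsilon/(6m)$.

Let $\xi$ be the left side without its $\delta$ term, and let $\phi_i(\xi)=\omega_i(L_i-\xi)$. Then $\phi_i-\phi_{i+1}=(\omega_i-\omega_{i+1})(\tau_i-\xi)$, and every slope is at most $-\frac12$. Two facts follow.

(a) At $\xi=k+\varepsilon\sigma_i$, the function $\phi_i$ exceeds all others of its track by at least $\varepsilon^2/(12m)$. The first function retains this lead for all smaller $\xi$, and the last for all larger $\xi$.

(b) In the track $R(k,l,\cdot)$, the maximum of the $\phi_i$ equals $1$ at $\xi=k-\varepsilon l$ and is at most $1-\varepsilon$ for $\xi\ge k+\varepsilon$.

*The program.* Let $H_1=10m$, $P_t=4H_t/\delta_m$ and $H_{t+1}=2P_t$. The first group consists of the *floors* $y_l\ge0$, which form the initial basis. For $t=1,\dots,N$ there follow the two groups of *phase* $t$:

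- the *lifts* $y_l\ge H_t$, for $l=1,\dots,m$;
- the weighted inequalities (3) with $u_l=y_l-H_t$, together with the *pushes* $y_l\ge P_t$, each of weight $1/P_t$.

Rank the groups in this order. Each phase has at most $3m^3$ inequalities, and all data have polynomial length.

Let $F_t$ consist of the floors and phases $1,\dots,t$. Written without weights in terms of $y$, the inequalities (3) of phase $t$ have right sides at most $3H_t$ and nonzero coefficients at least $\delta_m$. Hence:

(c) If $y\ge0$ and $y_l\ge H_{t+1}$, every member of $F_t$ involving $y_l$ holds strictly.

Let $A\subseteq\{1,\dots,m\}$. Suppose a basis contains, for each $l\notin A$, a push of $y_l$ from a phase later than $t$, and that its other inequalities involve only coordinates in $A$. Then:

(d) As long as $F_t$ is not satisfied, the entering inequality belongs to $F_t$ and involves only coordinates in $A$, and these pushes stay basic.

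Indeed, either a floor with index in $A$ enters, or $y\ge0$ and (c) applies. In both cases the pushes have coefficient zero in (2). When the other basic inequalities are the floors with indices in $A$, we speak of a *$(t,A)$-basis*.

**Inductive Assumption:** For every $A$, a run from a $(t-1,A)$-basis makes at least $T(t-1,|A|)$ pivots before $F_{t-1}$ is first satisfied.

This is true for $t=1$, because $T(0,\cdot)=0$. The passage from $t-1$ to $t$ rests on the next lemma.

**Lemma:** *Let $A$ be nonempty. Let the basis consist of the lifts of phase $t$ for $l\in A$ and of pushes from later phases for $l\notin A$. Then every run reaches, after at least one pivot, a $(t-1,A\setminus\{h\})$-basis for some $h\in A$. Until then $F_t$ is not satisfied.*

**Proof:** By (d), only inequalities confined to $A$ matter. For $k=1,\dots,m+1$ put $J=A\cap\{1,\dots,k-1\}$. We show that the run reaches a basis $B_k$ whose inequalities on $A$ are

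- the lifts with $l\ge k$, and
- $R(k-1,l,h)$ for $l\in J$, with a common hub $h\in J$ if $J\ne\emptyset$.

The given basis is $B_1$. The passage from $B_k$ to $B_{k+1}$ is *step* $k$.

*How the entering inequality is found.* Each basis listed below is solved first with the $\delta$ terms omitted. Every $u_l$, $l\in A$, is then a signed sum of at most three right sides and has the form

$$
\text{height}+\varepsilon\cdot\text{tag},
$$

with integers $0\le\text{height}\le2m+1$ and $|\text{tag}|\le3m$. At $B_k$, each $l\in J$ has height $k$ and tag $\sigma(l,h)$.

Restoring the $\delta$ terms moves each coordinate by at most $3\varepsilon^3\max_{l\in A}|u_l|$. Thus $|u_l|\le5m$, and each unweighted violation changes by at most $35m\varepsilon^3$. This is less than half the margins in (a) and (b).

Throughout step $k$ the coordinates in $J$ will have height at least $k$. Every other coordinate in $A$ will either have positive height or be held at $u_l=0$ by its lift. So the lifts hold, and by (c) so does $F_{t-1}$. The pushes of phase $t$ on $A$ have weighted violations strictly between $\frac12$ and $1$. The entering inequality therefore lies in the second group of phase $t$.

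Define the *shortfall* of an inequality (3) as its violation computed from heights alone, omitting all $\varepsilon$ and $\delta$ terms. The weighted violations obey three estimates.

- If the shortfall is at most zero, the violation is at most $36m\varepsilon Q^{m-1}<\frac12$. This covers all earlier steps.
- For later steps it is at most $4(2m+2)Q^{m-k-1}<Q^{m-k}$.
- For step $k$ and shortfall $d\ge1$, the violation divided by $Q^{m-k}$ differs from the integer $\beta d\ge2$ by less than $\frac12$.

Hence, while step $k$ has a positive shortfall, the entering inequality comes from a track of step $k$ with the largest *score* $\beta d$. Within the track it is determined by (a).

Write $\delta=\delta_k$, and let $e_l$ denote a unit vector. The normals of $R(k-1,l,h)$, $R(k,l,h)$ and $S(k,l,h)$ are respectively

$$
p_l=e_l+2\delta e_h,\qquad q_l=e_l+\delta e_h,\qquad v_l=e_k+p_l .
$$

We also use these symbols for the inequalities. Both $p_h$ and $q_h$ are positive multiples of $e_h$, and

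$$
q_l=p_l-\delta e_h,\qquad v_l=q_l+q_k . \tag{4}
$$

*Step $k$ when $k\notin A$.* If $J$ is empty there is nothing to do. Otherwise $q_h$ enters first, by (a) and (b), and replaces $p_h$. Each remaining $q_l$ then enters, and by (4) only $p_l$ can leave. This gives $B_{k+1}$.

*Step $k$ when $k\in A$.* Suppose the lift of $u_k$ and some $p_l$ are still basic. The track $S(k,l,\cdot)$ has score $3(k+1)$, while the $R$ tracks have scores at most $4$ or $2(k+1)$. By (a), $v_l=e_k+p_l$ enters for some such $l$. Either $p_l$ leaves, and $u_l$ rises to height $2k+1$, or the lift of $u_k$ leaves. Repeating this leads to one of two cases.

*Case 1: every $p_l$ is replaced by $v_l$.* (This includes $J=\emptyset$.) The only track of step $k$ with positive shortfall is $R(k,k,\cdot)$. Since $u_k=0$, its first member $R(k,k,k)$ enters and replaces the lift.

Now $u_k$ has height $k+1$ and tag $-k$. Each $l\in J$ has height $k$ and tag $\sigma(l,h)+h+k\ge k$. By (a), the inequalities $R(k,l,k)$ enter in some order. For $l=h$ and $l\ne h$ respectively, their normals satisfy

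$$
(1+2\delta)(e_h+\delta e_k)=v_h-(1-\delta-2\delta^2)e_k,
$$

$$
e_l+\delta e_k=v_l-2\delta e_h-(1-\delta)e_k .
$$

One of $v_h$ and $e_h+\delta e_k$ is basic, and $e_h$ is a positive multiple of it minus $\kappa e_k$, with $0<\kappa\le1$. So in each of these pivots only $v_l$ has a positive coefficient. We reach $B_{k+1}$ with hub $k$.

*Case 2: the lift leaves when $v_i$ enters.* Call $l\in J$ *linked* if $v_l$ is basic. The basis now has the following form. Every unlinked $l$ has one inequality of its own, $p_l$ or $q_l$. Exactly one linked index, the *anchor* $i$, also has one.

In any basis of this form, an index owning $p_l$ has height $k$, and one owning $q_l$ has height $k+1$. Linked indices have the anchor's height, and the heights of $u_k$ and the anchor add to $2k+1$. Every $l\in J\cup\{k\}$ has tag $\sigma(l,h)$.

The $S$ tracks have score at most $3$, and $R(k,k,\cdot)$ at most $2$. So while some $l\in J$ has height $k$, an inequality $q_l$ of score $4$ enters. Initially all of $J$ has height $k$, and by (b) the first to enter is $q_h$. By (4), $q_h$ does not leave in the subsequent pivots of this kind. The candidates to leave for $q_l$ are therefore those with a positive coefficient in the expansion of $p_l$:

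- If $l$ owns $p_l$, then $p_l$ leaves.
- Otherwise $l$ is linked, the anchor owns $p_i$, and $p_l=v_l-v_i+p_i$. Either $v_l$ leaves and $l$ becomes unlinked, or $p_i$ leaves and $l$ becomes the anchor.

Each outcome preserves the form of the basis, raises $l$, and lowers no height in $J$. Eventually all of $J$ has height $k+1$, and $u_k$ has height $k$ and tag $h$.

Now $q_k=v_i-q_i$ enters, and $v_i$ must leave. The indices still linked fall to height $k$ with unchanged tags. For each of them $q_l=v_l-q_k$ enters, and $v_l$ must leave. We reach $B_{k+1}$ with hub $h$.

*The push.* At $B_{m+1}$ no inequality (3) has positive shortfall, so the most violated push enters. All heights are equal, the hub has tag $-h$, and the others have tag $h$. The push is therefore that of $y_h$, and it replaces $R(m,h,h)$.

For the other $l\in A$ we now have $y_l\le3H_t-\delta_mP_t<0$, and their floors enter one by one. Since $e_l=(e_l+\delta_me_h)-\delta_me_h$, each floor replaces $R(m,l,h)$. This proves the lemma.

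For the inductive step, start from a $(t,A)$-basis with $A\ne\emptyset$; the empty case is trivial. Follow the run until $F_{t-1}$ and the lifts of phase $t$ first hold together. If this never happens, the run is infinite and never satisfies $F_t$, so the bound holds. Otherwise, by the inductive assumption, it takes at least $T(t-1,|A|)$ pivots.

Only members of $F_{t-1}$ and these lifts have entered, and by (c) all of $F_{t-1}$ now holds strictly. The basis is therefore the one in the lemma. The run goes on to a $(t-1,A\setminus\{h\})$-basis, where the inductive assumption applies again. The number of pivots before $F_t$ is satisfied is thus at least

$$
T(t-1,|A|)+1+T(t-1,|A|-1)=T(t,|A|).
$$

(The recurrence is the one familiar from the worst case of incremental algorithms such as Seidel's [12].) Taking $t=N$ and $A=\{1,\dots,m\}$ proves Theorem 1. Q.E.D.

**Proof of Theorem 2:** Let $G$ be the weighted system $a_j\cdot y\ge r_j$ just constructed, and write $T=T(N,m)$. We couple two copies of $G$ so that every pivot in one copy risks erasing it and starting the other.

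Use variables $y^+,y^-\in\mathbb R^m$ and a scalar $g$. For each sign $\eta=\pm1$ take

$$
\begin{aligned}
&\text{the erasers} && y^\eta_l\ge-\Lambda\eta g &&(l=1,\dots,m),\\
&\text{the copy} && a_j\cdot y^\eta\ge r_j(2-\eta g) &&(j\in G),\\
&\text{the holder} && \eta g\ge1 .
\end{aligned}
$$

Choose $\Lambda$ larger than every $|y_l|$ at every basis of $G$, and such that $\Lambda\,a_j\cdot\mathbf 1>3r_j$ for all $j$. One further lower bound on $\Lambda$ is imposed below. Rank the inequalities in four groups: the erasers, the floors of the copies, the rest of the copies, and the holders.

To the resulting program (1) add the equation $x_0+\sum_jx_j=1$, where $x_0\ge0$ has cost zero and is basic. The feasible region is now bounded. The vertex $x_0=1$ is not optimal, because the two holders have opposite columns and negative costs. The new equation changes no reduced cost at this vertex, and a pivot is degenerate whenever one of the other rows has a positive entry.

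Let $\Sigma_\eta$ be the basis consisting of $x_0$, holder $\eta$, the floors of copy $\eta$, and the erasers of sign $-\eta$. We start at $\Sigma_+$.

*An attempt.* From $\Sigma_\eta$, as long as holder $\eta$ stays basic, we have $\eta g=1$ and $y^{-\eta}=\Lambda\mathbf 1$. All erasers and all of copy $-\eta$ hold, so copy $\eta$ performs a run of $G$. Writing $\hat f_j=a_j\cdot y^\eta-r_j(2-\eta g)$, identity (2) for $G$ becomes

$$
\hat f_s=\sum_i\bar a_{is}\hat f_i+\bar c_s(2-\eta g)
=\sum_i\bar a_{is}\hat f_i+|\bar c_s|(\eta g-1)+\bar c_s . \tag{5}
$$

The tied rows are thus those of $G$ together with the holder. By Theorem 1 this continues for at least $T$ pivots, unless the holder leaves.

*Failure.* Suppose the holder leaves. By (5) the new point has $\eta g=2$ and $y^\eta=0$, while $y^{-\eta}=2\Lambda\mathbf 1$. The only violated inequality is holder $-\eta$, and

$$
-\eta g-1=|\bar c_s|^{-1}\Bigl(\sum_i\bar a_{is}\hat f_i-\hat f_s\Bigr)-3 .
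$$

It enters by a degenerate pivot and replaces a member of copy $\eta$. Put $\gamma=-\eta g$, which now equals $1$.

Next, violated erasers of sign $\eta$ enter. For such an eraser, write $e_l=\sum_i\lambda_ia_i$ in terms of the $y^\eta$-parts of the $m$ basic inequalities involving $y^\eta$, taking erasers without weights. Some $\lambda_i$ is positive, so the pivot is degenerate. Let $\alpha$ be the sum of $\lambda_i$ over the basic erasers, and let $\rho$ be the sum of $\lambda_ir_i$ over the basic members of the copy. Subtracting this combination from the entering eraser leaves

$$
\Lambda(\alpha-1)\gamma+\rho(2+\gamma).
$$

Violation means $\Lambda(\alpha-1)+3\rho<0$, and the coefficient of the holder is $\Lambda(\alpha-1)+\rho$.

The possible pairs $(\alpha,\rho)$ do not depend on $\Lambda$ and have polynomial length. We may therefore require $\Lambda>3|\rho|/(\alpha-1)$ whenever $\alpha>1$. Violation then implies $\alpha\le1$. The coefficient of the holder is consequently negative: directly if $\rho<0$, and by the violation inequality if $\rho\ge0$. So the holder cannot leave.

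Either this erasing continues forever, or we reach $y^\eta\ge\Lambda\mathbf 1$. In the latter event copy $\eta$ holds strictly, so the erasers have replaced it entirely. The erasers of sign $-\eta$ are still basic and give $y^{-\eta}=-\Lambda\mathbf 1$. The floors of that sign now enter. Since

$$
y_l^{-\eta}=(y_l^{-\eta}+\Lambda\gamma)-\Lambda(\gamma-1)-\Lambda,
$$

each floor replaces its eraser. The run has arrived at $\Sigma_{-\eta}$, and a new attempt begins.

The vertex can therefore be left only after an attempt in which the holder survives $T$ pivots. This proves the first assertion. Each of these pivots has at most $m+1$ tied rows, the holder among them. Under random choice an attempt thus succeeds, whatever the past, with probability at most $\pi=(m/(m+1))^T$. Every attempt uses at least one pivot, so the expected number of pivots is at least

$$
\sum_{i\ge0}(1-\pi)^i=\Bigl(1+\frac1m\Bigr)^T\ge2^{T/m}.
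$$

Q.E.D.
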